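# EFFICIENCY OF THE SLOW ROBBINS–MONRO PROCESS FROM THREE TELESCOPING SUMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ruppert (1988) studied the Robbins–Monro process with steps $Dn^{-\alpha}$, $1/2<\alpha<1$. His main theorem gives almost sure representations of the mean of the iterates and of the root and slope of a least-squares line. This paper derives all three by summing the increments of the error, of its square, and of its absolute cube. The recursion is never solved, and no moment bound or law of the iterated logarithm for the iterates is needed. The key observation is that the summed equation for the square is itself a stable recursion.

The representation of the mean is proved exactly as Ruppert states it. His remainder bound for the root is proved for $\alpha\ge 2/3$, and his bound for the slope for $\alpha\le 2/3$, both in sharper form. Outside these ranges the printed bounds are shown to be false, and the correct orders are found.

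## 1. INTRODUCTION.

To locate the zero $\theta$ of a function $M$ observed with noise, the procedure of Robbins and Monro (1951) sets

$$X_{n+1}=X_n-a_nY_n,\qquad Y_n=M(X_n)+\epsilon_n .$$

When $a_n=Dn^{-\alpha}$ and $1/2<\alpha<1$, the error of $X_n$ has order $n^{-\alpha/2}$ (Chung (1954)). Ruppert (1988), cited below as [R], showed that two estimators nevertheless attain the optimal rate and variance. One is the mean of the iterates. The other is the least-squares root of Frees and Ruppert (1987). This is the content of Theorem 3.3 and Corollary 3.4 of [R], which also treat the least-squares slope.

The proof in [R] solves the recursion in terms of products of the factors $1-a_i\dot M(\cdot)$. It then establishes a law of the iterated logarithm (LIL) for $X_n$, compares $X_n$ with a linear process, estimates double sums of the products, and separately evaluates $\sum(X_i-\theta)^2$. Polyak and Juditsky (1992) treat the mean in several dimensions, also by estimating sums of products.

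The shortest route to the mean that I know of divides the recursion by $a_i$ and sums by parts; see Pelletier (2000), Moulines and Bach (2011), and Godichon-Baggioni (2019). It reduces the problem to bounding

$$\sum_{i=1}^n (X_i-\theta)^2\qquad\text{and}\qquad (X_{n+1}-\theta)/a_n. \tag{1}$$

Those papers bound (1) by first obtaining a rate for the individual iterates, almost surely or in mean, and most of the work lies there. The least-squares results require in addition the exact growth of the sum in (1), which is a further theorem (Lemma 5.6 of [R]; Pelletier (1998)).

The present proof keeps the summation by parts and replaces both preliminary theorems by one short lemma, Lemma 5.2, which handles the two quantities in (1) at once.

Section 2 lists the assumptions and the general martingale facts that are used. Section 3 states the theorem and compares it with the version in [R]. Section 4 gives an example on which two of the printed bounds fail. The proofs are in section 5, and section 6 reviews what has been saved and what has been borrowed.

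## 2. NOTATION, DEFINITIONS, AND ASSUMPTIONS.

Except for convergence in distribution, all statements are almost sure, and constants implied by $O(\cdot)$ may depend on the sample path. A sum without limits runs over $1\le i\le n$. We write $\log_2 n=\log\log n$. A sequence $u_n$ is *predictable* if $u_n$ is $\mathscr F_{n-1}$ measurable. Equation (2) of item 5.1 is cited elsewhere as (5.1.2).

**ASSUMPTION 2.1:** The steps are $a_n=Dn^{-\alpha}$ with $D>0$ and $1/2<\alpha<1$. The function $M$ is Borel, $\{\mathscr F_n\}$ is a filtration, $X_1$ is $\mathscr F_0$ measurable, and

$$X_{n+1}=X_n-a_nY_n,\qquad Y_n=M(X_n)+\epsilon_n .$$

**ASSUMPTION 2.2:** Each $\epsilon_n$ is $\mathscr F_n$ measurable, and for a constant $\sigma^2>0$,

$$E(\epsilon_n\mid\mathscr F_{n-1})=0,\qquad E(\epsilon_n^2\mid\mathscr F_{n-1})\to\sigma^2,\qquad \sup_nE(\epsilon_n^4\mid\mathscr F_{n-1})<\infty .$$

**ASSUMPTION 2.3:** $M$ is twice continuously differentiable near $\theta$, with $M(\theta)=0$ and $\beta=\dot M(\theta)>0$.

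**ASSUMPTION 2.4:** $X_n\to\theta$.

These follow from the assumptions of [R], where conditional moments of order greater than $4/\alpha$ are required.

**DEFINITIONS 2.5:** Bars denote means over $1\le i\le n$. The least-squares slope and root are

$$\hat\beta_n=\frac{\sum Y_i(X_i-\bar X_n)}{\sum (X_i-\bar X_n)^2},\qquad \hat\theta_n=\bar X_n-\bar Y_n/\hat\beta_n .$$

The proof will show that the denominators are eventually nonzero. Put $x_n=X_n-\theta$ and

$$Z_n=n^{-1/2}\sum\epsilon_i,\qquad W_n=\sum x_i\epsilon_i,\qquad Q_n=\sum x_i^2 .$$

We also use the deterministic quantities

$$A_n=\sum a_i\sim\frac{na_n}{1-\alpha},\qquad G_n=\sum a_i^{3/2},\qquad \mu=\frac{\ddot M(\theta)}2,\qquad q=\frac{D\sigma^2}{2\beta(1-\alpha)} .$$

**STANDARD FACTS 2.6:** Let $d_n$ be martingale differences, and let $v_n=E(d_n^2\mid\mathscr F_{n-1})$.

(a) *Strong law* (Chow (1965); Lai and Wei (1982), Lemma 2). If $\sup_n v_n<\infty$ and $u_n$ is predictable, then
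$$\sum u_id_i=o\Big(\sum u_i^2\Big)+O(1).$$

(b) *Summability* (a special case of Robbins and Siegmund (1971), Theorem 1). If $\xi_n\ge0$ is adapted and $\sum_1^\infty E(\xi_n\mid\mathscr F_{n-1})<\infty$, then $\sum_1^\infty\xi_n<\infty$.

(c) *LIL and central limit theorem.* Suppose that $s_n^2=\sum v_i\to\infty$ and $E(d_n^4\mid\mathscr F_{n-1})=O(v_n)$. Then
$$\limsup_{n\to\infty}\frac{|\sum d_i|}{(2s_n^2\log_2s_n^2)^{1/2}}=1.$$
If also $s_n\sim c_n$ for constants $c_n$, then $c_n^{-1}\sum d_i\xrightarrow{\mathscr D}N(0,1)$.

Part (c) is the fourth-moment case of Theorem 3 of Stout (1970) and Corollary 3.1 of Hall and Heyde (1980). Indeed, with truncation at $d_n^2=s_n^{3/2}$, the terms of Stout's series are $O(v_n/s_n^3)$, which is summable, and the Lindeberg sum is $O(c_n^{-2})$.

The representation of the mean uses only (a).

## 3. MAIN RESULTS.

**THEOREM 3.1:** Under 2.1–2.4,

$$n^{1/2}(\bar X_{n+1}-\theta)=-Z_n/\beta+o(1), \tag{1}$$

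$$n^{1/2}(\hat\theta_n-\theta)=-Z_n/\beta-\{\mu q/\beta+o(1)\}\,n^{1/2-\alpha}+o\big(n^{(\alpha-1)/2}(\log_2n)^{1/2}\big), \tag{2}$$

and

$$\hat\beta_n-\beta=\frac{W_n}{Q_n}+\Delta_n,\qquad
\Delta_n=\begin{cases}O(n^{-\alpha/2}),&\alpha<2/3,\\ O(n^{-1/3}\log n),&\alpha=2/3,\\ O(n^{\alpha-1}\log_2n),&\alpha>2/3.\end{cases} \tag{3}$$

The last order is exact: if $\alpha>2/3$, then

$$\limsup_{n\to\infty}\frac{\Delta_n}{n^{\alpha-1}\log_2n}=\frac{4(1-\alpha)}D. \tag{4}$$

**COROLLARY 3.2:** Under 2.1–2.4, both $n^{1/2}(\bar X_{n+1}-\theta)$ and $n^{1/2}(\hat\theta_n-\theta)$ converge in distribution to $N(0,\sigma^2/\beta^2)$, and

$$n^{(1-\alpha)/2}(\hat\beta_n-\beta)\xrightarrow{\mathscr D}N\big(0,\,2\beta(1-\alpha)/D\big).$$

**DISCUSSION 3.3:** Equation (3.1.1) is (3.3.1) of [R]. Three other statements of [R] need correction, although the efficiency of the two estimators of $\theta$ is unaffected.

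*The root.* The remainder printed in (3.3.2) of [R] is $O(n^{(\alpha-1)/2}\log_2n)$. For $\alpha\ge2/3$ this follows from (3.1.2). For $\alpha<2/3$, (3.1.2) shows that it is false whenever $\ddot M(\theta)\ne0$. The missing term appears as $O(n^{-\alpha})$ in the last display of item 5.7 of [R]. If $M(\theta+x)=\beta x+O(|x|^3)$, the printed bound holds for every $\alpha$; see 5.6 below.

*The slope.* The remainder printed in (3.3.3) of [R] is $O(n^{-\alpha/2}(\log n)^{3/2})$. For $\alpha\le2/3$ this follows from (3.1.3). For $\alpha>2/3$, (3.1.4) shows that it is false in every model, even a linear one.

*The variance of the slope.* Equation (3.4.3) of [R] omits the factor $\beta$. This comes from Lemma 5.6 there, in which $\beta$ is missing from the denominator of $q$.

## 4. AN EXAMPLE

Let $M(x)=x+(1-\cos x)/2$, $D=1$, and $X_1=0$, and let the $\epsilon_n$ be independent $N(0,1)$. This function is taken from Belomestny, Naumov, and Samsonov (2026), who use it to exhibit a bias of order $n^{1/2-\alpha}$ in the normalized mean.

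Here $\theta=0$, $\beta=1$, $\mu=1/4$, and $1/2\le\dot M\le3/2$. Hence

$$E(X_{n+1}^2\mid\mathscr F_{n-1})\le(1+9a_n^2/4)X_n^2-a_nX_n^2+a_n^2 .$$

By the theorem of Robbins and Siegmund (1971), $X_n^2$ converges and $\sum_1^\infty a_nX_n^2<\infty$. Thus $X_n\to0$, and all the assumptions of [R] hold.

If $\alpha=0.6$, then (3.1.2) gives $n^{1/2}\hat\theta_n+Z_n\sim-(5/16)n^{-0.1}$, whereas the printed bound is $O(n^{-0.2}\log_2n)$.

If $\alpha=0.8$, then (3.1.4) gives $\Delta_n>n^{-0.2}$ infinitely often, whereas the printed bound is $O(n^{-0.4}(\log n)^{3/2})$.

## 5. PROOFS AND TECHNICAL COMPLEMENTS.

Assumptions 2.1–2.4 are in force throughout.

**5.1 Preliminaries:** By Taylor's theorem and $x_i\to0$,

$$Y_i=\beta x_i+r_i+\epsilon_i,\qquad r_i=\{\mu+o(1)\}x_i^2. \tag{1}$$

Let $b_i=1/a_i-1/a_{i-1}$, with $1/a_0=0$. Then $b_i=O(i^{\alpha-1})\to0$, and every sequence $z_i$ satisfies

$$\sum\frac{z_{i+1}-z_i}{a_i}=\frac{z_{n+1}}{a_n}-\sum b_iz_i. \tag{2}$$

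We shall take $z_i=x_i^2$, $x_i$, and $|x_i|^3$ in turn. We repeatedly use the elementary fact that $\sum c_iu_i=o(\sum u_i)+O(1)$ when $u_i\ge0$ and $c_i\to0$.

Since $M(X_i)\to0$, we have $E(Y_i^2\mid\mathscr F_{i-1})\to\sigma^2$ and $\sup_iE(Y_i^4\mid\mathscr F_{i-1})<\infty$. Apply 2.6(a) to $Y_i^2-E(Y_i^2\mid\mathscr F_{i-1})$. For predictable $u_i\ge0$ with $u_i=O(1)$, this gives

$$\sum u_iY_i^2=\{\sigma^2+o(1)\}\sum u_i+O(1). \tag{3}$$

**LEMMA 5.2:** $Q_n\sim qn^{1-\alpha}$ and $x_{n+1}/a_n=o(n^{1/2})$.

**Proof:** Squaring the recursion gives

$$(x_{i+1}^2-x_i^2)/a_i=-2x_iY_i+a_iY_i^2.$$

By (5.1.1) and 2.6(a), $\sum x_iY_i=\{\beta+o(1)\}Q_n+O(1)$. Sum over $i$, using (5.1.2), (5.1.3), and $A_n\to\infty$, to obtain

$$x_{n+1}^2/a_n+\{2\beta+o(1)\}Q_n=\{\sigma^2+o(1)\}A_n. \tag{1}$$

The first term is nonnegative, so $Q_n=O(A_n)$. With $H_n=Q_n-\sigma^2A_n/(2\beta)$, equation (1) therefore becomes

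$$x_{n+1}^2=-2\beta a_nH_n+o(a_nA_n). \tag{2}$$

But $H_{n+1}-H_n=x_{n+1}^2+O(a_n)$, and so

$$H_{n+1}=(1-2\beta a_n)H_n+2\beta a_n\cdot o(A_n).$$

For large $n$ this is a convex combination. Given $\eta>0$, there is thus an $N$ such that $|H_{n+1}|\le\max(|H_n|,\eta A_n)$ for $n\ge N$. Since $A_n$ increases, induction gives $|H_n|\le\max(|H_N|,\eta A_n)$ for $n\ge N$.

Hence $H_n=o(A_n)$, which is the first assertion. Substituting this in (2) gives $x_{n+1}^2=o(a_nA_n)=o(na_n^2)$, which is the second. □

**5.3 Proof of (3.1.1):** By (5.1.2) with $z_i=x_i$,

$$\sum Y_i=\sum b_ix_i-x_{n+1}/a_n.$$

By the Cauchy–Schwarz inequality and Lemma 5.2,

$$\Big(\sum b_ix_i\Big)^2\le Q_n\sum b_i^2=O(n^{1-\alpha}n^{2\alpha-1})=o(n).$$

Using Lemma 5.2 again, together with (5.1.1), we get

$$n^{1/2}\bar Y_n\to0,\qquad n^{1/2}\bar r_n=\{\mu q+o(1)\}n^{1/2-\alpha}\to0. \tag{1}$$

Averaging (5.1.1) gives $\beta\bar x_n=\bar Y_n-\bar r_n-\bar\epsilon_n$. Therefore

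$$n^{1/2}\bar x_n=-Z_n/\beta+o(1). \tag{2}$$

Finally, $\bar x_{n+1}-\bar x_n=(x_{n+1}-\bar x_n)/(n+1)=o(1/n)$. □

This finishes the representation of the mean. The least-squares estimators need one more sum.

**LEMMA 5.4:** $C_n=\sum|x_i|^3$ satisfies $C_n=O(G_n)$.

**Proof:** The second derivative of $|x|^3$ is Lipschitz with constant 6, so Taylor's theorem gives

$$\frac{|x_{i+1}|^3-|x_i|^3}{a_i}+3x_i|x_i|Y_i\le3a_i|x_i|Y_i^2+a_i^2|Y_i|^3 .$$

Sum the four terms over $i$.

- The first sum is at least $-\sum b_i|x_i|^3=o(C_n)+O(1)$, by (5.1.2).
- The second is $\{3\beta+o(1)\}C_n+O(1)$, by (5.1.1) and 2.6(a), since $\sum x_i^4=O(C_n)$.
- The third is $O(1+\sum a_i|x_i|)$, by (5.1.3).
- The fourth is $O(1)$, by 2.6(b), since $\sum_1^\infty a_i^2<\infty$.

By Hölder's inequality, it follows that

$$C_n=O\Big(1+\sum a_i|x_i|\Big)=O\big(1+C_n^{1/3}G_n^{2/3}\big).$$

Since $G_n\ge G_1>0$, this says that $C_n/G_n=O(1+(C_n/G_n)^{1/3})$. So $C_n/G_n$ is bounded. □

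**5.5 Proof of (3.1.3) and (3.1.4):** Fact 2.6(c) applies to $d_i=\epsilon_i$, with $s_n^2\sim\sigma^2n$, and to $d_i=x_i\epsilon_i$, with $s_n^2\sim\sigma^2qn^{1-\alpha}$. It yields

$$\limsup_{n\to\infty}\frac{Z_n^2}{\log_2n}=2\sigma^2,\qquad \frac{W_n}{Q_n}=O\big(n^{(\alpha-1)/2}(\log_2n)^{1/2}\big). \tag{1}$$

By (1) and (5.3.2), the denominator of $\hat\beta_n$ is $V_n=Q_n-n\bar x_n^2\sim Q_n$. By (5.1.1),

$$V_n(\hat\beta_n-\beta)=\sum(r_i+\epsilon_i)(x_i-\bar x_n).$$

Subtracting $V_nW_n/Q_n$ gives the identity

$$V_n\Delta_n=\sum r_ix_i-n\bar x_n(\bar r_n+\bar\epsilon_n)+n\bar x_n^2\,W_n/Q_n .$$

The first term on the right is $O(G_n)$, by Lemma 5.4. The second, with its sign, is $\{Z_n/\beta+o(1)\}\{Z_n+o(1)\}$, by (5.3.1) and (5.3.2). The third is $o(1+Z_n^2)$, because $W_n/Q_n\to0$. Consequently

$$qn^{1-\alpha}\Delta_n=\{1/\beta+o(1)\}Z_n^2+O(G_n). \tag{2}$$

Now $G_n$ has order $n^{1-3\alpha/2}$, $\log n$, or $1$, according as $\alpha$ is less than, equal to, or greater than $2/3$. Both assertions follow from (1) and (2). □

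**5.6 Proof of (3.1.2):** In each case of (3.1.3),

$$\Delta_n=o(n^{(\alpha-1)/2}). \tag{1}$$

Hence $\hat\beta_n-\beta=O(n^{(\alpha-1)/2}(\log_2n)^{1/2})$, by (5.5.1). Insert $\bar x_n=(\bar Y_n-\bar r_n-\bar\epsilon_n)/\beta$ into $\hat\theta_n-\theta=\bar x_n-\bar Y_n/\hat\beta_n$ to obtain

$$n^{1/2}(\hat\theta_n-\theta)=-\frac{Z_n}\beta-\frac{n^{1/2}\bar r_n}\beta+n^{1/2}\bar Y_n\,\frac{\hat\beta_n-\beta}{\beta\hat\beta_n}. \tag{2}$$

Now apply (5.3.1). □

If $M(\theta+x)=\beta x+O(|x|^3)$, then Lemma 5.4 gives $n^{1/2}\bar r_n=O(n^{-1/2}G_n)=o(n^{(\alpha-1)/2})$. In that case (2) gives the bound printed in [R] for every $\alpha$, as claimed in 3.3.

**5.7 Proof of Corollary 3.2:** For the two martingales in 5.5, fact 2.6(c) also gives

$$Z_n\xrightarrow{\mathscr D}N(0,\sigma^2),\qquad n^{(\alpha-1)/2}W_n\xrightarrow{\mathscr D}N(0,\sigma^2q).$$

The corollary follows from Theorem 3.1, Lemma 5.2, (5.6.1), and Slutsky's theorem, since $\sigma^2/q=2\beta(1-\alpha)/D$. □

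## 6. DISCUSSION AND SUMMARY

The whole proof for the mean is 5.1–5.3, and its only probabilistic input is the martingale strong law. It needs no products of step factors and no linear comparison process. It also omits the preliminary rate theorem on which the earlier proofs by partial summation depend.

For convergence in distribution alone, under global conditions on $M$ and the noise, a mean-square bound on $X_n$ also leads to a short proof. Reaching Ruppert's theorem by that route takes three further steps: a stopping argument to localize the assumptions, an almost sure bound on $x_{n+1}/a_n$, and a strong law for $Q_n$. Lemma 5.2 works path by path, so it avoids the first step, and it supplies the other two.

The argument also asks little of the noise. In proving (3.1.1), fourth moments were used only to show that $\sum a_iY_i^2\sim\sigma^2A_n$. If the errors are i.i.d. with finite variance, then $n^{-1}\sum Y_i^2\to\sigma^2$, and that relation follows by partial summation. So (3.1.1) holds for such errors with no higher moment.

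Several ingredients are borrowed.

- The partial summation in 5.3 is the one used by Pelletier (2000) and Godichon-Baggioni (2019), which are the closest earlier proofs.
- Summing squared errors divided by the step is the standard regret calculation for gradient descent (Zinkevich (2003)). Telescoping test functions along a scheme with decreasing steps is central to Lamberton and Pagès (2002).
- The growth of $Q_n$ is known from Lai and Robbins (1979) for $\alpha=1$, and from [R] and Pelletier (1998) for $\alpha<1$. The first two also sum by parts, but only after solving the recursion. Cénac (2013) treats higher powers.
- The convexity step in Lemma 5.2 is an elementary relative of the lemma of Chung (1954).

What I have not seen elsewhere is the double use of (5.2.1). Read as an inequality, it gives only $x_{n+1}/a_n=O(n^{1/2})$, which just fails to prove efficiency. Read as a recursion for $Q_n$, it forces its two large terms to cancel. This identifies the growth of $Q_n$ and improves that $O$ to the required $o$.
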